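# Acyclic CP-nets with Auxiliary Variables: A Characterization of the Preference Orders They Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

Every acyclic CP-net has an efficiently computable value function, and its dominance relation can be decided in polynomial space. We show that these are the only limits on its expressive power when auxiliary variables, computed from the outcome by polynomial-size circuits, are allowed. In this sense, a family of partial orders is represented exactly by polynomial-size acyclic CP-nets if and only if it is in PSPACE/poly and has a value function with polynomial-size circuits. Binary variables, complete tables and three parents per variable suffice. We give matching characterizations for binary networks with few directed paths, and determine when cycles can be eliminated at polynomial cost. If the auxiliary variables are instead set to their best values, and size is unrestricted, two axioms characterize the resulting orders over binary attributes. We also show that two outcomes of a satisfiable acyclic network with partial tables and indifference can be ordered consistently in linear time, a task that was conjectured to be hard.

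## 1. Introduction

A language for preferences is judged by what it can say and by what can be computed from it. For CP-nets, which organize conditional *ceteris paribus* statements in a directed graph, the second issue has received much more attention than the first. Boutilier, Brafman, Domshlak, Hoos, and Poole (2004) closed their study of the model with three questions about expressive power. Which partial orders do CP-nets represent? Which of these require a cyclic network? When can a cyclic network be reduced to an acyclic one of comparable size?

If a network may mention only the given attributes, the answer to the first question is narrow. The order must be generated by comparisons that change one attribute, and this already excludes the lexicographic order on two bits. For Bayesian networks and constraint networks, the usual remedy for such a limitation is to add variables. In this paper we determine what additional variables achieve in acyclic CP-nets.

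Our main result concerns variables whose values are computed efficiently from the outcome. Two restrictions survive any such addition. Dominance remains decidable in polynomial space, and outcomes can still be given efficiently computable scores that increase with preference. We prove that there is no third restriction. Every order with these two properties is reproduced exactly, including all its incomparabilities, by a polynomial-size acyclic binary CP-net with at most three parents per variable. Each variable of this network holds a constant, or a possibly negated bit of the outcome or of its score.

With polynomial-size networks and circuits throughout, the picture is as follows.

- Acyclic networks represent exactly the PSPACE/poly orders that have a value function.
- Binary acyclic networks with polynomially many directed paths represent exactly the NP/poly orders that have a value function of polynomial range. Networks of depth one already do so.
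- A satisfiable cyclic network can be replaced by an acyclic one exactly when it has a value function. For tables given by formulas, this is always possible if and only if PSPACE $\subseteq$ P/poly.

We also study *latent* variables, which take their best values given the visible attributes. For binary attributes, and with no limit on size, we characterize the resulting orders by two axioms.

Section 2 gives the definitions and states the main theorem. Section 3 constructs value functions for acyclic networks with partial tables and indifference. Section 4 shows how flipping sequences simulate computations, and Section 5 derives the characterizations above. Section 6 treats latent variables. Section 7 discusses applications, earlier work and open problems.

## 2. Model Definition

### 2.1 Orders and Value Functions

An *order* is a strict partial order $\prec$ on $\{0,1\}^n$. We read $x\prec y$ as "$y$ is preferred to $x$", and write $x\preceq y$ if $x\prec y$ or $x=y$. A *family* contains one order for each $n\ge1$. A family is in PSPACE/poly if a polynomial-space machine decides $x\prec y$ with the help of a polynomial-length advice string that depends only on $n$. Membership in NP/poly is defined similarly.

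A sequence of functions, one for each $n$, is *compact* if it is computed by Boolean circuits of polynomial size. Integers are written in binary.

**Definition 1** A *value function* for $\prec$ is a map $v:\{0,1\}^n\to\mathbb N$ such that $x\prec y$ implies $v(x)<v(y)$. It has *range* $R$ if all its values are less than $R$.

A value function need not reveal whether two points are comparable.

### 2.2 CP-nets

A *CP-net* $N$ is a directed graph over finite-domain variables. Each variable has a table with one row for each assignment to its parents, and each row totally orders the variable's values. Unless stated otherwise, tables are written out and count toward the size $|N|$.

An *outcome* assigns values to all variables. An *improving flip* gives one variable a better value according to the applicable row. We write $o\prec_N o'$ if a nonempty sequence of improving flips leads from $o$ to $o'$. For acyclic $N$ this is a strict partial order, and it coincides with entailed preference (Boutilier et al., 2004, Theorems 1, 7 and 8).

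In an *extended* CP-net, a row is any set, possibly empty, of strict comparisons and statements of indifference between values. A strict comparison licenses a *strict* flip toward the better value. A statement of indifference licenses *neutral* flips in both directions. A total preorder *satisfies* $N$ if it increases along strict flips and is constant along neutral ones. Hence a satisfiable network has no cycle of flips containing a strict flip. For such a network, $o\prec_N o'$ means that some flipping sequence from $o$ to $o'$ contains a strict flip.

For a binary variable, $X\leftarrow\varphi$ denotes the complete table that prefers 1 when the condition $\varphi$ on the parents holds, and prefers 0 otherwise. The variable is *stable* when it has its preferred value. It *rises* when it flips from 0 to 1. A pair of binary variables $Y=(Y^0,Y^1)$ *shows* $c$ if $Y^c=1$ and $Y^{1-c}=0$. The *depth* of an acyclic network is the number of arcs on its longest directed path.

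### 2.3 Representations

**Definition 2** A network $N$ and a map $e$ from $\{0,1\}^n$ to its outcomes *represent* $\prec$ if, for all $x$ and $y$,
$$x\prec y\quad\text{iff}\quad e(x)\prec_N e(y).$$
A family has a *compact representation* if its orders are represented by networks of polynomial size and compact maps $e$.

The map $e$ sees one point at a time, so every comparison is made by the network.

**Example 1** (A Flight) Let $X_1$ indicate a nonstop flight and $X_2$ a window seat, and suppose that $00\prec01\prec10\prec11$. A CP-net on $X_1,X_2$ that agrees with this order prefers 1 for both attributes unconditionally, so it leaves $01$ and $10$ incomparable. Add a variable $Z$, with
$$X_1\leftarrow\text{true},\qquad Z\leftarrow X_1,\qquad X_2\leftarrow\neg X_1\vee Z.$$
List the variables as $X_1,Z,X_2$, and let $e(x_1x_2)=x_1x_1x_2$. The improving sequence
$$\mathbf{000}\to\mathbf{001}\to101\to100\to\mathbf{110}\to\mathbf{111}$$
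visits the four encoded points in the required order. □

**Theorem 1** *For a family of orders, the following are equivalent.*

*(a) It has a compact representation by satisfiable acyclic extended CP-nets, with arbitrary finite domains.*

*(b) It has a compact representation by acyclic binary CP-nets with complete tables and at most three parents per variable.*

*(c) It is in PSPACE/poly and has a compact value function.*

*Moreover, for any compact value function $v$, the map $e$ in (b) can be chosen so that each of its coordinates is a constant or a possibly negated bit of $x$ or of $v(x)$.*

The proof is completed in Section 5.1.

## 3. Ordering Outcomes in Extended CP-nets

Boutilier et al. (2004, Theorem 5) showed how to find, among two outcomes of an acyclic CP-net, one that the other does not dominate. Their method does not cover extended networks, and they conjectured that such *ordering queries* then become hard. In fact they remain easy. The idea is to sweep the network with sets of values in place of single values.

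**Theorem 2** *Let $N$ be a satisfiable acyclic extended CP-net. From any outcome $o$ one can compute, in time $O(|N|)$, a tuple $k(o)$ such that comparing these tuples lexicographically gives a total preorder satisfying $N$.*

**Proof:** Fix a topological ordering $X_1,\dots,X_n$. We compute sets $B_i\subseteq Dom(X_i)$ with $o[X_i]\in B_i$. Given $B_1,\dots,B_{i-1}$, call a row of the table of $X_i$ *admitted* if the value it assigns to each parent $X_j$ lies in $B_j$. Let $D_i$ be the directed graph on $Dom(X_i)$ whose arcs are the flips licensed by admitted rows. Number its strongly connected components by a fixed linear-time procedure, so that arcs between components lead to larger numbers. Let $B_i$ be the component containing $o[X_i]$, and let $k_i(o)$ be its number. Each row is read once, so the total time is $O(|N|)$.

We claim that any assignment in $B_1\times\dots\times B_i$ can be changed into any other by flips of $X_1,\dots,X_i$. Assume this for $i-1$. To traverse an arc of $D_i$, move the first $i-1$ variables to an assignment in $B_1\times\dots\times B_{i-1}$ matching the admitted row, flip $X_i$, and move the first $i-1$ variables back. Since $B_i$ is strongly connected, the claim follows for $i$. The same procedure turns any cycle of $D_i$ into a cycle of outcomes. As $N$ is satisfiable, a strict flip from an admitted row therefore joins different components.

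Now let $o'$ arise from $o$ by a flip of $X_i$. The computations for $o$ and $o'$ agree before step $i$. They construct the same $D_i$, and they admit the row licensing the flip. If the flip is strict, then $k_i(o)<k_i(o')$. If it is neutral, both computations select the same $B_i$ and agree from then on, so $k(o)=k(o')$. □

Comparing $k(o)$ with $k(o')$ answers an ordering query. Reading $k(o)$ as an integer, in a base equal to the largest domain size, gives a polynomial-time value function for $\prec_N$.

## 4. Flipping Sequences as Computations

Three features of acyclic CP-nets make it difficult to compute with them. There is no feedback, no variable is ever forced to flip, and a complete table cannot tell a variable to keep whichever value it has. We overcome them with two devices. A *clock* limits how often certain conditions can alternate, and a *meter* demands that they alternate exactly that often.

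Matching supply with demand is an idea of earlier lower bounds, in particular that of Giménez and Jonsson (2009). Here the two must match between *any* two of exponentially many positions, since every encoded point can be both the source and the target of a comparison.

### 4.1 Clocks

A *clock* with $m$ digits has variables $S_i,P_i$ for $1\le i\le m$, with
$$S_i\leftarrow P_{i-1},\qquad P_i\leftarrow P_{i-1}\oplus S_i,$$
where $P_0$ stands for the constant 0. For $0\le t<2^m$, the clock is in *position* $t$ if all $P_i$ are 0 and $S_1\cdots S_m$ is the binary expansion of $2^m-1-t$, most significant digit first.

**Lemma 3** *(a) If $t+1<2^m$, some improving sequence takes the clock from position $t$ to position $t+1$ and flips $P_m$ exactly twice.*

*(b) An improving sequence from position $t$ to position $t'$ flips $P_m$ at most $2(t'-t)$ times. In particular, $t\le t'$.*

**Proof:** (a) Let $i$ be the largest index with $S_i=1$. Raise $P_i,\dots,P_m$ in this order. Lower $S_i$ and raise $S_{i+1},\dots,S_m$. Then lower $P_m,\dots,P_i$ in this order. Each flip agrees with its table, and the number $S_1\cdots S_m$ decreases by one.

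(b) Let $\#X$ count the flips of a variable $X$, and let $u(X)$ be 1 when $X$ is unstable and 0 otherwise. A flip of $X$ decreases $u(X)$ by one. A flip of a parent increases it by at most one, and other flips leave it unchanged. Thus
$$\#X\ \le\ u_{\rm start}(X)-u_{\rm end}(X)+\sum_{Y\in Pa(X)}\#Y.\tag{1}$$
In any position, $u(S_i)=u(P_i)=S_i$. Let $\Delta_i$ be the initial value of $S_i$ minus its final value. Then (1) gives $\#S_i\le\Delta_i+\#P_{i-1}$, and hence $\#P_i\le2\Delta_i+2\,\#P_{i-1}$. Therefore
$$\#P_m\le2\sum_{i=1}^m2^{m-i}\Delta_i=2(t'-t).\qquad\square$$

### 4.2 Meters

Let $E_0,E_1$ be mutually exclusive conditions, each on at most three variables of a network. A *meter* with $\ell$ digits for these conditions adds pairs $U_0,\dots,U_{\ell-1}$, pairs $H_1,\dots,H_{\ell-1}$, and variables $G_1,\dots,G_{\ell-1}$. For $c\in\{0,1\}$ and $i\ge1$, their tables are
$$\begin{aligned}
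U_0^c&\leftarrow E_c,\\
G_i&\leftarrow(U_{i-1}\text{ shows }1),\\
H_i^c&\leftarrow G_i\wedge(U_{i-1}\text{ shows }0),\\
U_i^c&\leftarrow\neg G_i\wedge(H_i\text{ shows }c).
\end{aligned}$$
Each new variable has at most three parents, and no cycle is created. The meter *reads* $t=\sum_i2^it_i$ if all $G_i$ are 0 and every $U_i$ and $H_i$ shows the bit $t_i$.

**Lemma 4** *(a) Suppose that the meter reads $t<2^\ell-1$ and that $E_{(t+1)\bmod2}$ holds. Then improving flips of the meter's variables alone advance it to $t+1$.*

*(b) Suppose that an improving sequence takes the meter from reading $2t$ to reading $2t'$, where $t\le t'$. Then it has a subsequence of $2(t'-t)$ outcomes satisfying $E_1,E_0,\dots,E_1,E_0$, respectively.*

**Proof:** (a) To *switch* $U_i$ to $c$ is to raise $U_i^c$ and lower $U_i^{1-c}$. Both flips are improving when the condition in the table of $U_i^c$ holds.

Let $j$ be the least index with $t_j=0$. Raise $G_1,\dots,G_j$ and then switch $U_0$ to $1-t_0$. Now treat $i=1,\dots,j$ in turn, putting $c=1-t_i$. At this point $U_{i-1}$ shows 0. So we can raise $H_i^c$, lower $G_i$, lower $H_i^{1-c}$, and switch $U_i$ to $c$. At the end the meter reads $t+1$.

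(b) Let $a_i$ and $a_i'$ be the bits of $2t$ and $2t'$. List the values shown by $U_i$ along the sequence, skipping outcomes in which it shows nothing. Let $n_i$ be the number of changes in this list, and $d_i$ the number of changes from 1 to 0. Then
$$n_i=2d_i+a_i'-a_i.\tag{2}$$

Choose times $0=\tau_0<\dots<\tau_{n_i}$ at which $U_i$ shows alternating values $c_0,\dots,c_{n_i}$. For $k\ge1$, the variable $U_i^{c_k}$ rises at some time $\rho_k$ with $\tau_{k-1}\le\rho_k<\tau_k$.

Suppose that $i\ge1$. At time $\rho_k$ we have $G_i=0$, and $H_i$ shows $c_k$. This also holds for $k=0$ if we put $\rho_0=0$. Hence $H_i^{c_k}$ rises between $\rho_{k-1}$ and $\rho_k$. At that moment $G_i=1$ and $U_{i-1}$ shows 0. Earlier in the same interval $G_i$ must have risen, while $U_{i-1}$ showed 1. Each of these $n_i$ intervals thus contains a change of $U_{i-1}$ from 1 to 0, so $d_{i-1}\ge n_i$.

By (2), $n_{i-1}\ge2n_i+a'_{i-1}-a_{i-1}$ and $n_{\ell-1}\ge a'_{\ell-1}-a_{\ell-1}$. Consequently
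$$n_0\ge\sum_i2^i(a_i'-a_i)=2(t'-t).$$
Finally, for $i=0$ the condition $E_{c_k}$ holds at time $\rho_k$, and $c_1=1$. □

### 4.3 Simulating a Machine

A *machine* is a Boolean circuit $F$, with gates of fan-in at most two, that has $s$ state inputs, some choice inputs, and $s$ outputs. It can *step* from $w$ to $w'$ if $F(w,u)=w'$ for some choice $u$. Its *wires* are its inputs and gates. We write $in(j)$ and $out(j)$ for the wires carrying the $j$th state input and the $j$th output.

**Theorem 5** *Given a machine $F$ and $m\ge1$, one can construct, in time polynomial in $|F|$ and $m$, an acyclic binary CP-net $N$ with complete tables, at most three parents per variable, and depth $O(m)$. It has distinct outcomes $\langle t,w\rangle$, for $0\le t<2^m$ and $w\in\{0,1\}^s$, such that*
$$\langle t,w\rangle\preceq_N\langle t',w'\rangle\quad\text{iff}\quad t\le t'\text{ and }F\text{ can go from }w\text{ to }w'\text{ in exactly }t'-t\text{ steps.}$$
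*Each coordinate of $\langle t,w\rangle$ is a constant or a possibly negated bit of $t$ or $w$.*

**Proof:** *Construction.* Take a clock with $m$ digits, write $P=P_m$, and add $Q\leftarrow P$. An outcome is in *phase* 1, 2, 3 or 4 according as $PQ$ equals $10$, $11$, $01$ or $00$. Add a pair $W_g$ for each wire $g$ and a pair $A_j$ for each state bit $j$, with
$$W_g^c\leftarrow(\text{phase }1),\qquad A_j^c\leftarrow(\text{phase }3).$$
These variables can rise only in the indicated phase and can fall only outside it.

For each clause $C$ in the following list, add a variable $K_C$, its *sentinel*. In type 3, $\alpha$ is an assignment to a gate and its input wires that violates the gate's truth table, and $h$ ranges over these at most three wires.

| Type | Clause $C$ | One for each | Sentinel | $\pi(C)$ |
|---|---|---|---|---|
| 1 | $\neg W_{in(j)}^c\vee A_j^c$ | $j$ and $c$ | $K_C\leftarrow Q\wedge C$ | 1 |
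| 2 | $\neg W_g^0\vee\neg W_g^1$ | wire $g$ | $K_C\leftarrow Q\wedge C$ | 1 |
| 3 | $\bigvee_hW_h^{1-\alpha(h)}$ | gate and $\alpha$ | $K_C\leftarrow C$ | 3 |
| 4 | $\neg A_j^c\vee W_{out(j)}^c$ | $j$ and $c$ | $K_C\leftarrow\neg Q\wedge C$ | 3 |

Give each clause its own meter, with
$$E_1=(\text{phase }\pi(C))\wedge\neg K_C,\qquad E_0=(\text{phase }\pi(C)+1)\wedge K_C.$$
Also add a *main meter*, with $E_1=(\text{phase }2)$ and $E_0=(\text{phase }4)$. All meters have $m+1$ digits. The network is acyclic, has $O(m|F|)$ variables, and meets the bounds on parents and depth.

In the outcome $\langle t,w\rangle$, the clock is in position $t$, $Q$ and all $W_g^c$ are 0, each $A_j$ shows $w_j$, all sentinels are 1, and all meters read $2t$.

*From steps to flips.* Suppose that $F(w,u)=w'$ and $t+1<2^m$. Let $\gamma$ give the values of the wires in this evaluation. Starting from $\langle t,w\rangle$, lower the sentinels of type 3, whose clauses are false. Then interleave the clock sequence of Lemma 3(a) with the following flips, using Lemma 4(a) to advance meters.

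1. After $P$ rises, raise every $W_g^{\gamma(g)}$. Lower the sentinels of types 1 and 2, and advance their meters.
2. Raise $Q$. The clauses of types 1 and 2 hold, so raise their sentinels. Advance their meters and the main meter.
3. After $P$ falls, lower the sentinels of type 4, and advance the meters of types 3 and 4. Raise each $A_j^{w'_j}$ that is still 0.
4. Lower $Q$, and lower each $A_j^{1-w'_j}$ that is still 1. The clauses of types 3 and 4 hold, so raise their sentinels. Advance their meters and the main meter. Lower every $W_g^{\gamma(g)}$.

The result is $\langle t+1,w'\rangle$. Repeating this simulates any run.

*From flips to steps.* Consider an improving sequence from $\langle t,w\rangle$ to $\langle t',w'\rangle$, and put $r=t'-t$. By Lemma 3(b), $r\ge0$ and $P$ flips at most $2r$ times. By (1), so does $Q$.

By Lemma 4(b) for the main meter, the sequence passes between phases 4 and 2 at least $2r$ times. Each passage flips both $P$ and $Q$. Hence each flips them exactly once, and they flip at no other time. Moreover $P$ flips first, because $Q$ is stable in phases 2 and 4. The sequence therefore consists of an initial stretch in phase 4, which we call round 0, followed by $r$ *rounds* that each run through phases $1,2,3,4$.

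Now apply Lemma 4(b) to the meter of a clause $C$. It supplies $r$ outcomes satisfying $E_1$, alternating with $r$ outcomes satisfying $E_0$. None lies in round 0. Two outcomes of the same kind are separated by an outcome in a different phase, so they lie in different rounds. Thus each of the rounds $1,\dots,r$ contains one outcome of each kind, and in each of them $K_C$ rises during phase $\pi(C)$ or $\pi(C)+1$. The tables of the sentinels now give:

(∗) In each of the rounds $1,\dots,r$, every clause of type 1 or 2 holds at some moment of phase 2, every clause of type 3 at some moment of phase 3 or 4, and every clause of type 4 at some moment of phase 4.

We construct a run $w=w^0,w^1,\dots,w^r$ of $F$ such that, at the end of round $k$,
$$A_j^c=1\quad\text{implies}\quad c=w^k_j.\tag{3}$$
This holds for $k=0$, since no $A_j^c$ rises in phase 4. Assume it for $k-1$. Then the implication for $w^{k-1}$ persists through phases 1 and 2 of round $k$.

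Let $\beta$ be the set of pairs $(g,c)$ such that $W_g^c=1$ at the end of phase 2 of round $k$. No $W_g^c$ rises in phases 2, 3 or 4. So the variables named by $\beta$ equal 1 throughout phase 2, and no other $W_g^c$ equals 1 during phase 3 or 4.

By (∗) for type 2, $\beta$ is a partial assignment to the wires. By (∗) for type 1, it agrees with $w^{k-1}$ on the state inputs that it assigns. Extend it to a total assignment $\gamma$ whose state inputs are $w^{k-1}$. By (∗) for type 3, $\beta$ contradicts every violating assignment $\alpha$. Hence $\gamma$ is a correct evaluation of $F$, and we let $w^k$ be its output.

If $A_j^c=1$ at the end of round $k$, then $A_j^c=1$ throughout phase 4. By (∗) for type 4, $(out(j),c)\in\beta$. This proves (3). In the last outcome each $A_j$ shows $w'_j$, so $w'=w^r$. □

## 5. Compact Representations

### 5.1 General Acyclic CP-nets

To represent an order, we use its value function as the clock. When $x\prec y$, the gap between their values provides the time needed to verify this fact.

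**Lemma 6** *Let $\prec$ have a value function $v$ of range $R$. Suppose that a fixed nondeterministic Turing machine $M$, with some advice string, accepts $(x,y)$ exactly when $x\prec y$. Let $M$ use time at most $T\ge2$ and space at most $\sigma$, including input and advice. Then $\prec$ is represented by an acyclic binary CP-net with complete tables, at most three parents per variable, and depth $O(\log RT)$. Given the advice, the network can be built in time polynomial in $\sigma$ and $\log RT$. Each coordinate of $e(x)$ is a constant or a possibly negated bit of $x$ or $v(x)$.*

**Proof:** Define a machine $F$ with states $(z,z',\kappa)$, where $\kappa$ is either 0 or the nonzero code of a configuration of $M$.

- From $(z,0,0)$, it may stay where it is, or choose $z'$ and load the initial configuration of $M$ on $(z,z')$.
- If $\kappa$ is accepting, it moves to $(z',0,0)$.
- Otherwise it performs one step of $M$, staying where it is if there is none.

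A circuit of size polynomial in $\sigma$ implements these rules. If $(y,0,0)$ is reachable from $(x,0,0)$, then $x\preceq y$ by transitivity. If $x\prec y$, then $(y,0,0)$ is reachable from $(x,0,0)$ in exactly $k$ steps for every $k\ge T+2$.

Let $L$ be the least power of two with $L\ge T+2$. Apply Theorem 5 with $m=\lceil\log_2LR\rceil$, and put
$$e(x)=\langle L\,v(x),\ (x,0,0)\rangle.$$
If $x\prec y$, then $Lv(y)-Lv(x)\ge T+2$, so $e(x)\prec_Ne(y)$. Conversely, $e(x)\prec_Ne(y)$ implies $x\preceq y$ and $x\ne y$. Since $L$ is a power of two, the coordinates of $e(x)$ have the stated form. □

**Proof of Theorem 1:** Clearly (b) implies (a).

Assume (a). With the network and the circuit for $e$ as advice, a nondeterministic machine can guess a flipping sequence from $e(x)$ to $e(y)$. It stores only the current outcome and whether a strict flip has occurred. By Savitch's theorem the family is in PSPACE/poly. Composing $e$ with the value function from Theorem 2 gives a compact value function. Thus (c) holds.

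Assume (c), and let $v$ be any compact value function. Then $\sigma$, $\log T$ and $\log R$ are polynomial in $n$. Lemma 6 gives (b) and the final assertion. □

### 5.2 CP-nets with Few Paths

Following Boutilier et al. (2004), an acyclic network is *max-$\delta$-connected* if at most $\delta$ directed paths lead from any variable to any other. It is *directed-path singly connected* if this holds with $\delta=1$. The parameter $\delta$ controls both the range of a value function and the time needed to verify a preference.

**Theorem 7** *Let $n<\delta(n)\le2^{n^{O(1)}}$. A family has a compact representation by binary max-$\delta^{O(1)}$-connected CP-nets if and only if both of the following hold:*

1. *it has a compact value function of range $\delta^{O(1)}$;*
2. *it is accepted by a nondeterministic machine with polynomial advice that uses polynomial space and time $\delta^{O(1)}$.*

**Proof:** Given such a representation, let $D(X)$ count the directed paths starting at $X$, including the path with no arcs. Then $D(X)=1+\sum_YD(Y)$, where $Y$ ranges over the children of $X$. Let $V(o)$ be the sum of $D(X)$ over the variables stable in $o$.

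A flip of $X$ adds $D(X)$ to this sum and removes at most $D(X)-1$. So $V$ increases with every flip. Its range is $\delta^{O(1)}$, because the number of variables is polynomial and $\delta>n$. Thus $V\circ e$ proves the first condition. Every flipping sequence has length $\delta^{O(1)}$, and guessing it one flip at a time proves the second.

Conversely, Lemma 6 gives a polynomial-size network of depth $O(\log\delta)$ with at most three parents per variable. At most $3^{O(\log\delta)}=\delta^{O(1)}$ directed paths end at any of its variables. □

For polynomial $\delta$, several structural classes coincide.

**Theorem 8** *Binary acyclic CP-nets of depth at most one, binary directed-path singly connected CP-nets, and binary max-$n^{O(1)}$-connected CP-nets compactly represent the same families. These are the families in NP/poly that have a compact value function of polynomial range.*

**Proof:** See Appendix A.

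For instance, none of these three classes compactly represents a family of total orders, since a total order needs range $2^n$.

### 5.3 Cyclic Networks

In this subsection we follow Goldsmith, Lang, Truszczyński, and Wilson (2008) and give the table of each binary variable by a propositional formula in the other variables. A *cyclic family* is a sequence of satisfiable networks of this kind, with complete tables and arbitrary graphs, whose $n$th member has $n$ variables and polynomial size.

**Theorem 9** *(a) The dominance orders of a cyclic family have a compact representation by acyclic CP-nets if and only if they have a compact value function.*

*(b) Every cyclic family has such a representation if and only if PSPACE $\subseteq$ P/poly.*

**Proof:** Guessing flips shows that these orders are in PSPACE/poly, so (a) follows from Theorem 1. For (b), see Appendix A. □

## 6. Latent Variables

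There is a second natural way to assign auxiliary variables: let the network choose them. Let $N$ be an acyclic CP-net with complete tables, binary *visible* variables $X_1,\dots,X_n$, and any number of other, *latent*, variables.

For $x\in\{0,1\}^n$, let $x^*$ be the best completion of $x$. It is obtained by a *sweep*, which gives each latent variable its best value in topological order. Starting from any completion of $x$, the sweep is an improving sequence ending in $x^*$ (Boutilier et al., 2004, Lemma 3).

**Definition 3** The *marginal* of $N$ is the order in which $x\prec y$ iff $x^*\prec_Ny^*$.

The order in Example 1 is a marginal, since the best value of $Z$ is $x_1$. In the following theorem, juxtaposition denotes concatenation of strings.

**Theorem 10** *An order $\prec$ on $\{0,1\}^n$ is the marginal of an acyclic CP-net, of unrestricted size, if and only if it satisfies two axioms.*

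*(L1) Any two points that differ in exactly one attribute are comparable.*

*(L2) The attributes can be numbered so that, for all prefixes $p,p'$ of equal length and all suffixes $s,s',s''$ of the remaining length, $ps\preceq p's'$ implies $ps''\preceq p's''$.*

*Fewer than $2^n$ binary latent variables suffice, with no bound on the number of parents.*

**Proof:** *Necessity.* Fix a topological ordering of $N$ and number the visible variables accordingly. Suppose that $x$ and $y$ differ only at $X_i$. Then $x^*$ and $y^*$ agree on the parents of $X_i$. If $y_i$ is the better value in this context, flip $X_i$ in $x^*$ and sweep, which shows $x\prec y$. The other case is symmetric. This proves (L1).

For (L2), let $p,p'$ have length $j<n$, the case $j=n$ being trivial. Let $I$ be the set of all variables preceding $X_{j+1}$. It contains the parents of its members, and $(ps)^*$ and $(ps'')^*$ agree on it. Take an improving sequence from $(ps)^*$ to $(p's')^*$, keep only its flips in $I$, and apply them to $(ps'')^*$. The result is a completion of $p's''$, and a sweep leads to $(p's'')^*$.

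*Sufficiency.* For prefixes of equal length, write $p\preceq p'$ if $ps\preceq p's$ for every suffix $s$. This is a partial order on the prefixes of each length. For bits $c,c'$, the definition and the axioms give three facts:

- $p\preceq p'$ implies $pc\preceq p'c$;
- $pc\preceq p'c'$ implies $p\preceq p'$;
- $p0$ and $p1$ are comparable.

Let $\mu(p)$ be the last bit of the better of $p0$ and $p1$.

We construct networks $N_j$ with visible variables $X_1,\dots,X_j$. The visible values may get worse during an improving sequence, as they do in Example 1. We therefore also construct a map $q_j$ from outcomes of $N_j$ to $\{0,1\}^j$ that never gets worse. Call an outcome *reachable* if a possibly empty improving sequence leads to it from some best completion. We maintain three properties:

(I1) $q_j(p^*)=p$.

(I2) An improving flip from a reachable outcome $o$ to $o'$ satisfies $q_j(o)\preceq q_j(o')$.

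(I3) If $p\preceq p'$, then $p^*\preceq_{N_j}p'^*$.

The empty network $N_0$ has these properties. For $j=n$ they imply that the marginal is $\prec$.

Given $N_j$, let $q$ denote the value of $q_j$ on the current assignment to its variables. For each $p\in\{0,1\}^j$, add a latent variable $Z_p\leftarrow(q=p)$. Put
$$\mathcal C=\{q\}\cup\{p:Z_p=1\}.$$
In a best completion, $\mathcal C=\{q\}$. Along an improving sequence from there, $\mathcal C$ remains a chain with maximum $q$. Indeed, a flip of some $Z_p$ can change it only by deleting an element other than $q$. By (I2), a flip in $N_j$ can change it only by adding a new maximum and possibly deleting the old one.

Let $r$ be the least element of $\mathcal C$ and $r'$ the second least, with $r'=r$ if $\mathcal C$ is a singleton. The possible changes just listed show:

(†) After a flip, either $r$ is unchanged and $r'$ has not decreased, or the new $r$ is at least the old $r'$.

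Let $b=\mu(r)$ and $\bar b=1-b$. Call the outcome *open* if $rb\preceq r'\bar b$. Add the visible variable $X_{j+1}$, which prefers $\bar b$ in open outcomes and $b$ otherwise. Writing $c$ for its current value, define
$$q_{j+1}=\begin{cases}r'c&\text{if the outcome is open and }c=\bar b,\\ rc&\text{otherwise.}\end{cases}$$
When $\mathcal C$ is not a chain, define the table and $q_{j+1}$ arbitrarily. This gives an acyclic network $N_{j+1}$ with complete tables. In all its reachable outcomes,
$$rc\preceq q_{j+1}\preceq r'c.\tag{4}$$

Property (I1) holds because $r=r'=p$ in the best completion of $pc$.

For (I2), first consider a flip of $X_{j+1}$. In an open outcome it changes $q_{j+1}$ from $rb$ to $r'\bar b$. Otherwise it changes $q_{j+1}$ from $r\bar b$ to $rb$. Both changes are increases.

For any other flip, $c$ is unchanged and we use (†). If the new $r$ is at least the old $r'$, then (4) gives the claim. Suppose instead that $r$ is unchanged and $r'$ has not decreased. If the old value of $q_{j+1}$ was $rc$, then (4) again suffices. Otherwise the old outcome was open with $c=\bar b$. The new outcome is then open too, and $r'\bar b$ has not decreased.

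For (I3), suppose that $pc\preceq p'c'$. Then $p\preceq p'$, so there is an improving sequence $\Sigma$ in $N_j$ from $p^*$ to $p'^*$. Start from $(pc)^*$, which is not open.

- If $c=c'$, perform $\Sigma$.
- If $c\ne c'$ and $c'=\mu(p)$, flip $X_{j+1}$ and then perform $\Sigma$.
- If $c\ne c'$ and $c=\mu(p)$, then $p\ne p'$. Perform $\Sigma$, leaving the new variables unchanged. Now $\mathcal C=\{p,p'\}$ and the outcome is open, so flip $X_{j+1}$.

In each case we reach a completion of $p'c'$, and a sweep leads to $(p'c')^*$. The construction uses $\sum_{j<n}2^j<2^n$ latent variables. □

Call a total order *conditionally lexicographic* if, for some fixed numbering of the attributes, the first attribute on which two points differ decides between them. Its preferred value may depend on the earlier attributes.

**Corollary 11** *A total order on $\{0,1\}^n$ is the marginal of an acyclic CP-net if and only if it is conditionally lexicographic.*

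**Proof:** Such orders satisfy (L1) and (L2). Conversely, suppose that $pcs\prec p\bar cs'$ in a marginal. By (L2), $pc\prec p\bar c$, so $\bar c=\mu(p)$. □

**Example 2** (A Weighted Sum) The function $4x_1+3x_2+2x_3$ totally orders $\{0,1\}^3$. No attribute outweighs the other two together, so this order is not conditionally lexicographic. No number of latent variables can produce it, although Lemma 6 represents it. □

## 7. Concluding Remarks

With computed auxiliary variables, the expressive content of acyclicity is exactly the existence of a compact value function. With latent variables of unrestricted size, it is axiom (L2), an order-theoretic form of the suffix fixing rule of Boutilier et al. (2004).

### 7.1 Applications

Lemma 6 is a polynomial-time translation. Together with Theorem 2, it converts any satisfiable acyclic network with large domains, partial tables and indifference into a complete binary network with at most three parents per variable. Strict dominance between encoded outcomes is preserved exactly. The lemma also applies to Pareto dominance for any list of nonnegative integer criteria given by circuits, since their sum is a value function.

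If a PSPACE order is contained in the usual lexicographic order, we can take $v(x)=x$. In this case constants and copies of the original attributes, some negated, are all that the network needs.

These translations concern what can be expressed. The flipping sequences that they produce may be exponentially long.

### 7.2 Related Work

Fargier and Mengin (2021) compare the expressiveness and succinctness of conditional preference languages over a fixed set of attributes. Brafman, Domshlak, and Kogan (2004) construct compact value functions from acyclic CP-nets. Theorem 1 supplies a converse to constructions of that kind. Weights like those in Theorem 7 were used by Domshlak, Rossi, Venable, and Walsh (2003) and by Li, Vo, and Kowalczyk (2011). Our marginal is a form of the optimistic projection of Besnard, Lang, and Marquis (2006). The reachability argument in Theorem 2 resembles one used for acyclic causal graphs with strongly connected domains (Helmert, 2006).

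Goldsmith et al. (2008) proved that dominance is PSPACE-complete for cyclic CP-nets. Our proof of Theorem 9(b) borrows their use of a counter and of single-variable steps. Jonsson, Jonsson, and Lööw (2014) proved PSPACE-completeness for planning with acyclic causal graphs, where the operators need not form complete tables.

Giménez and Jonsson (2009) force a message through a chain of variables by matching an upper and a lower bound on the number of changes. The long flipping sequences of Boutilier et al. (2004, Theorems 13 and 20) have a similar two-part structure. Our clocks and meters develop this idea. The two-variable encoding of a bit and the alternating registers of Theorem 5 are standard in circuit design.

Applied to the order in which $z0\prec z1$ exactly when $z$ belongs to a PSPACE-complete language, Lemma 6 also shows that dominance in acyclic binary networks is PSPACE-hard. A hardness reduction, however, needs to control only one pair of outcomes. Theorem 1 controls all pairs in a single network.

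### 7.3 Future Work

We do not know whether two parents per variable suffice in Theorem 1. One parent does not, unless PSPACE $\subseteq$ P/poly, because dominance in binary trees takes polynomial time (Boutilier et al., 2004, Theorem 12). We have also not characterized the orders represented by polytrees. Finally, Theorem 10 places no useful bound on size, and it remains open which orders are marginals of polynomial-size networks.

## Appendix A.

**Proof of Theorem 8:** Each of the three classes of networks is contained in the next. By Theorem 7, a family represented by the largest is in NP/poly and has a compact value function $v$ of polynomial range $R$. It remains to represent such a family in depth one. We adapt the satisfiability reduction of Boutilier et al. (2004, Theorem 15).

For $0\le k<R$, let $Z_k$ be a block of $n$ propositional letters. For $k<R-1$, take a polynomial-size 3-CNF formula $\varphi_k(Z_k,Z_{k+1},Y_k)$ that is satisfiable in its private letters $Y_k$ exactly when $Z_k\preceq Z_{k+1}$. For each letter, introduce a pair of root variables, both preferring 1. Such a pair shows at most one value during any improving sequence. For each clause, introduce a variable that prefers 1 exactly when the pair of one of its letters shows a value satisfying the clause.

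Define $e(x)$ as follows. For $k<v(x)$, all variables belonging to $Z_k$, $Y_k$ and the clauses of $\varphi_k$ are 1. The pairs of $Z_{v(x)}$ show $x$. All other variables are 0.

Suppose that $e(x)\prec_Ne(y)$, so that $x\ne y$. Since roots cannot fall, $v(x)<v(y)$. For $v(x)\le k<v(y)$, every clause variable of $\varphi_k$ must rise. The values shown during the sequence, completed arbitrarily, therefore satisfy all these formulas, with $Z_{v(x)}=x$ and $Z_{v(y)}=y$. By transitivity, $x\prec y$.

Conversely, suppose that $x\prec y$. Put $Z_{v(x)}=x$ and $Z_k=y$ for $v(x)<k\le v(y)$. For $v(x)\le k<v(y)$, choose $Y_k$ to satisfy $\varphi_k$. Raise roots so that their pairs show these values, and then raise the clause variables of these formulas. Finally, raise the remaining roots of $Z_k$ and $Y_k$ for $k<v(y)$. The result is $e(y)$. □

**Proof of Theorem 9(b):** The number of outcomes dominated by $o$ is a value function, and it is computable from the network and $o$ in polynomial space. If PSPACE $\subseteq$ P/poly, it is compact, and part (a) applies.

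For the converse, let $M$ be a deterministic polynomial-space machine for a PSPACE-complete language. On inputs $z$ of a given length, it reaches its answer $M(z)\in\{0,1\}$ within $2^\ell-1$ steps, where $\ell$ is polynomial in that length. It then stays in its final configuration. We build a cyclic family in three stages.

*A successor function.* Consider strings $a=(z,d,k,\kappa)$, where $d$ is a bit, $k$ is an $\ell$-bit counter, and $\kappa$ is a configuration string. Let $start(z,d)$ have $k=0$ and the initial configuration on $z$. Define a partial function $f$ as follows.

- If $k<2^\ell-1$, then $f$ increments $k$ and applies the local transition rules of $M$ to $\kappa$, extended to malformed strings in any fixed local way.
- If $k=2^\ell-1$ and the answer bit of $\kappa$ is $d$, then $f(a)=start(z,1-d)$.
- Otherwise $f(a)$ is undefined.

The domain of $f$ and each of its output bits have polynomial-size formulas. A cycle of $f$ would lead from $start(z,0)$ to $start(z,1)$ and back, so $M$ would give both answers on $z$. Hence $f$ has no cycle. It does lead from $start(z,M(z))$ to $start(z,1-M(z))$.

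*Single-bit moves.* Define a directed graph $\Gamma$ on triples $(a,b,c)$, where $a$ and $b$ are strings as above and $c$ is a bit. If $c=0$ and $f(a)$ is defined, any bit of $b$ that differs from $f(a)$ may change, and $c$ may rise when $b=f(a)$. If $c=1$, any bit of $a$ that differs from $b$ may change, and $c$ may fall when $a=b$.

No cycle keeps $c$ constant. Successive rises of $c$ occur with first components $a,f(a),f(f(a)),\dots$, so no cycle changes $c$ either. Thus $\Gamma$ is acyclic. Whenever $f(a)$ is defined, it has a path from $(a,a,0)$ to $(f(a),f(a),0)$.

*Complete tables.* Encode a vertex of $\Gamma$ by writing each bit twice. Encode an arc by the code of either endpoint, with the changing pair replaced by $01$. Call these codes *good*. Two good strings are adjacent in the hypercube only if they encode an arc and one of its endpoints.

Orient the edges between good strings from tail to arc to head. Orient edges with exactly one good endpoint toward that endpoint. Orient all remaining edges from 0 to 1. A directed path cannot leave the good strings, on which the orientation is a subdivision of $\Gamma$. Among the other strings, every move increases the number of ones. So the orientation is acyclic. The direction of each edge is given by a polynomial-size formula in the other coordinates, and the orientation is therefore the flip graph of a satisfiable CP-net with complete tables.

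These networks form a cyclic family, once the missing numbers of variables are filled in with networks that have no arcs. Let $o_d(z)$ encode $(start(z,d),start(z,d),0)$. Every value function $v$ satisfies $v(o_1(z))<v(o_0(z))$ exactly when $M(z)=1$. By part (a), a compact acyclic representation of this family would give polynomial-size circuits for a PSPACE-complete language. □
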